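# A Polynomial-Time Approximation Scheme for Soft-Robust Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft-robust criterion scores a policy by a weighted sum of the mean and the conditional value at risk (CVaR) of its expected return under a posterior over transition models. It is NP-hard to optimize, and the known polynomial-time methods have an error that more computation cannot reduce. We give a polynomial-time approximation scheme for the criterion itself. The posterior must be independent across time steps and satisfy a variance condition, which holds for Dirichlet posteriors with at least one pseudo-count per state-action pair. The horizon, the amount of data, and the correlations across states and actions are unrestricted. The scheme extends to all confidence levels simultaneously. On the same class of problems, the percentile criterion and the best Markov policy are NP-hard to approximate. Under Gap-ETH, the exponent of any approximation scheme must grow with the accuracy.

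## 1 Introduction

A Markov decision process (MDP) estimated from a fixed batch of data is only partly known. Bayesian methods describe the remaining uncertainty by a posterior over transition models, which makes the expected return of each policy a random variable. The *percentile criterion* maximizes a low quantile of this variable (Delage and Mannor, 2010). Lobo, Ghavamzadeh, and Petrik (2020) argued instead for the *soft-robust criterion*, which mixes the mean with the CVaR. It accounts for the lower tail and is concave in the random return.

Concavity has not yet produced an efficient algorithm. *First*, exact methods such as the mixed-integer program of Lobo et al. (2020) have no polynomial bound. *Second*, reductions to rectangular robust MDPs let the model be unfavorable in every state at once, so they miss the benefit of diversification and hedging. *Third*, expansions around the mean model are accurate only when data are plentiful. Appendix F discusses this work further.

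We show that rectangularity across states is not needed for efficient approximation. Suppose that the kernels of different time steps are independent under the posterior, as in the usual Bayesian model of episodic reinforcement learning (Osband and Van Roy, 2017; O'Donoghue et al., 2018). Under a mild variance condition, the soft-robust criterion can then be optimized over all history-dependent policies, to any fixed accuracy, in polynomial time. To our knowledge, no such scheme was known for unbounded horizons, even for independent Dirichlet posteriors.

Independence makes the *mean* easy to optimize, because it suffices to solve the mean model. CVaR, however, conditions on the worst models, and that event couples all time steps. The agent has to infer from its own trajectory how its policy would have fared on other trajectories in the same model. Our policies do so by simulating a few such trajectories as they act. The main technical result shows that the number of simulations does not depend on the horizon or the number of states, even when the planner exploits them adaptively.

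Section 3 states the main theorem, Section 4 gives the algorithm, and Section 5 bounds its error. Section 6 proves lower bounds. They show that the theorem has no analogue for the percentile criterion, which gives a complexity-theoretic reason to prefer the soft-robust one. The exponent in our running time is very large, so the result classifies the problem and does not provide a practical solver.

## 2 Preliminaries

An MDP has $S\ge2$ states, finitely many actions, a horizon $H$, an initial state $s_0$, and a terminal reward $r(s)\in[0,1]$. A *model* is a sequence of kernels $P=(P_0,\dots,P_{H-1})$, and each distribution $P_t(s,a,\cdot)$ is a *row*. The set $\Pi$ contains all randomized history-dependent policies, and $\rho(\pi,P)=\mathbb E[r(S_H)]$.

Terminal rewards lose no generality. Nonnegative per-step rewards with total at most one can be rounded down to multiples of $\varepsilon/H$ and accumulated in the state. This changes every return by at most $\varepsilon$. Normalized discounted returns can be truncated at $H=\lceil\log(1/\varepsilon)/(1-\gamma)\rceil$. Both transformations preserve the assumptions of Section 3.

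We write $\hat P$ for a model drawn from the posterior, $\bar P_t=\mathbb E[\hat P_t]$, and
$$X_\pi=\rho(\pi,\hat P).$$
For a distribution $q$ and a function $v$, $\operatorname{Var}_q(v)$ is the variance of $v(s)$ when $s\sim q$.

The input size $n$ is at least $H$ and at least the number of state-action pairs. The algorithm uses the posterior only through the moments $\mathbb E\prod_{i\le q}\hat P_t(s_i,a_i,s_i')$. We assume that these are rational and computable in time $n^{O(q)}$. This holds for Dirichlet rows, weighted lists of sampled kernels, and independent products of such blocks.

**Percentile and Soft-Robust Criteria.** Fix rational $\alpha\in[0,1)$ and $\lambda\in[0,1]$. The percentile criterion maximizes $y$ subject to $\mathbb P[X_\pi\ge y]\ge\alpha$. The soft-robust criterion maximizes
$$\rho^S(\pi)=(1-\lambda)\,\mathbb E[X_\pi]+\lambda\operatorname{CVaR}^\alpha[X_\pi],$$
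where, for $X\in[0,1]$ (Rockafellar and Uryasev, 2000),
$$\operatorname{CVaR}^\alpha[X]=\max_{b\in[0,1]}\Big(b-\frac{\mathbb E(b-X)_+}{1-\alpha}\Big)=\max_{b\in[0,1]}\frac{\mathbb E\min(X,b)-\alpha b}{1-\alpha}.\tag{2.1}$$
The risk measure is applied once, to the expected return.

**Controllers.** A *controller* $C$ is a finite-memory policy. It has a finite set $\mathcal Z$ of nodes, each labelled by a state $s(z)$, and an initial distribution $\nu$ on the nodes labelled $s_0$. At time $t$ in node $z$, it plays $a_t(z)$. After observing $s'$, it moves to a node $z'$ labelled $s'$ with probability $U_t(z,z')$. These probabilities sum to one for each $s'$. Given $\hat P$, the nodes form a Markov chain with kernels
$$M_t(z,z')=\hat P_t\big(s(z),a_t(z),s(z')\big)\,U_t(z,z').$$
With $r(z)=r(s(z))$, the random value functions are $v_t=M_t\cdots M_{H-1}r$, and $X_C=\nu v_0$.

A *mixture* of controllers picks one of them at random at time zero. It is a controller on the disjoint union of their nodes, and its return is the corresponding convex combination of their returns.

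## 3 Stagewise Soft-Robust Framework

This section states our two assumptions and the main result.

**Assumption 3.1.** The kernels $\hat P_0,\dots,\hat P_{H-1}$ are independent.

Rows of the same time step may be arbitrarily correlated. The assumption covers episodic MDPs with a separate posterior for each stage, and discounted MDPs whose model is redrawn at every step. It also covers acyclic MDPs with independent posteriors across states: order the states topologically and let the $t$-th state wait until time $t$.

**Assumption 3.2.** There is a known $\kappa\ge0$ such that every row $\hat p=\hat P_t(s,a,\cdot)$ and every $v\in\mathbb R^S$ satisfy
$$\operatorname{Var}[\hat p^\top v]\le\kappa\cdot\mathbb E[\operatorname{Var}_{\hat p}(v)].$$

The number $1/\kappa$ acts as an effective sample size.

**Proposition 3.3.** *A Dirichlet row whose parameters sum to $a_0$ satisfies Assumption 3.2 with $\kappa=1/a_0$. If $\hat p\ge c\,q$ almost surely for a fixed distribution $q$ and some $c\in(0,1)$, the row satisfies it with $\kappa=(1-c)/c$.*

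A Dirichlet prior of total mass at least one therefore allows $\kappa=1$ for every dataset, including datasets that never visit most state-action pairs.

The standard methods can lose a constant in this setting. Let $\lambda=1$ and $\alpha=0.9$, and consider three options. The first pays $0.1$ surely. The second succeeds with a $\mathrm{Beta}(1.1,1)$ probability. The third moves to a random one of many gambles with independent uniform success probabilities. The mean model picks the second option, whose CVaR is below $0.07$. The rectangular CVaR recursion values the third at $0.05$ and picks the first. The true CVaR of the third tends to $0.5$.

**Theorem 3.4.** *Suppose that Assumptions 3.1 and 3.2 hold, and let $\varepsilon\in(0,1)$. A deterministic algorithm computes a controller $\hat\pi$ and a number $\hat\rho$ such that*
$$\sup_{\pi\in\Pi}\rho^S(\pi)-\varepsilon\;\le\;\hat\rho\;\le\;\rho^S(\hat\pi).$$
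*It runs in time $n^{c}$, and $\hat\pi$ has at most $S^{c}$ nodes, where*
$$c=\big((1+\kappa)/\eta\big)^{O(1/\eta^{3})},\qquad 1/\eta=\big\lceil 4/((1-\alpha)\varepsilon)\big\rceil .$$

The exponent depends only on $\varepsilon$, $\alpha$, and $\kappa$. For fixed values of these parameters, a near-optimal policy needs a clock and $O(\log S)$ bits of memory.

The method also approximates every policy in second-order stochastic dominance, so the risk preferences need not be fixed in advance.

**Corollary 3.5.** *Under the same assumptions, for fixed $\varepsilon$ and $\kappa$, one can compute in polynomial time a list of controllers, of length depending only on $\varepsilon$, with the following property. For every $\pi\in\Pi$, some mixture $C$ of the list satisfies*
$$\operatorname{CVaR}^\alpha[X_C]\ge\operatorname{CVaR}^\alpha[X_\pi]-\frac{\varepsilon}{1-\alpha}\qquad\text{for all }\alpha\in[0,1).$$

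Some uncertainty may also persist over time.

**Corollary 3.6.** *Suppose that the posterior is a given mixture of $K$ distributions, each satisfying Assumptions 3.1 and 3.2. For fixed $K,\varepsilon,\alpha,\kappa$, the inequalities of Theorem 3.4 can be attained in polynomial time.*

The proofs are in Appendix B. They rely on the next two sections.

## 4 Soft-Robust Optimization

By (2.1),
$$(1-\alpha)\rho^S(\pi)=\max_{b\in[0,1]}\mathbb E[u_b(X_\pi)],\quad u_b(x)=(1-\alpha)(1-\lambda)x+\lambda\min(x,b)-\lambda\alpha b.\tag{4.1}$$
Each $u_b$ is concave, nondecreasing, and 1-Lipschitz. We call any such function on $[0,1]$ a *utility*, and assume that it takes efficiently computable rational values at rational points. We maximize $\mathbb E[u(X_\pi)]$ by the Frank–Wolfe method. The work lies in representing its gradients and solving its linear subproblems.

### 4.1 Gradients using Teams of Controllers

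Fix an integer $m\ge2$ and let $d=m-1$. Let $p(x)=\mathbb E\,u(\mathrm{Bin}(m,x)/m)$ be the Bernstein polynomial of $u$. Let $\Psi:[0,1]^d\to[0,1]$ be the multilinear function that equals $m\big(u(\frac{i+1}m)-u(\frac im)\big)$ at each vertex with $i$ ones.

**Lemma 4.1.** *We have $u-\frac1{2\sqrt m}\le p\le u$, $\;-m\le p''\le0$, and $p'(x)=\Psi(x,\dots,x)$.*

A *team* consists of $d$ copies of a controller $C$ that run independently in one common model. Its state is $y\in\mathcal Z^d$ and its kernel is $M_t^{\otimes d}$. Give it the terminal score $\phi(y)=\Psi(r(y_1),\dots,r(y_d))$.

**Lemma 4.2.** *The functions $V_t=M_t^{\otimes d}\cdots M_{H-1}^{\otimes d}\phi$ satisfy*
$$V_t(y)=\Psi\big(v_t(y_1),\dots,v_t(y_d)\big),\qquad \nu^{\otimes d}V_0=p'(X_C).$$

Thus the gradient $p'(X_C)$ is the expected score of a team in the model $\hat P$. Both lemmas are proved in Appendix C.

### 4.2 Linear Optimization using an Augmented MDP

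The linear subproblem is to maximize $\mathbb E[p'(X_C)X_\pi]$ over $\pi\in\Pi$. The agent cannot run a team in the true model, which it does not observe. Instead, after seeing the transition $(s,a,s')$ at time $t$, it moves a simulated team with the kernel
$$T_t^{s,a,s'}=\frac{\mathbb E\big[\hat P_t(s,a,s')\,M_t^{\otimes d}\big]}{\bar P_t(s,a,s')}.\tag{4.2}$$
This is the mean of the team's kernel conditional on that transition. If the denominator is zero, any stochastic matrix may be used.

The *augmented MDP* $\mathcal M(C)$ carries $k$ such teams. Its states are $(s,y^1,\dots,y^k)$. It starts at $s_0$ with independent $y^i\sim\nu^{\otimes d}$. Its transition probabilities and terminal reward are
$$\bar P_t(s,a,s')\prod_{i=1}^kT_t^{s,a,s'}(y^i,y'^i)\qquad\text{and}\qquad r(s)\cdot\frac1k\sum_{i=1}^k\phi(y^i).$$
This is an ordinary MDP with known transitions.

Any policy $\sigma$ of $\mathcal M(C)$ can be executed in the original MDP by simulating the teams internally. We write $X_\sigma$ for its return there, and $\operatorname{val}(\sigma)$ for its value in $\mathcal M(C)$. A deterministic Markov policy of $\mathcal M(C)$ is a controller with $S|\mathcal Z|^{dk}$ nodes.

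### 4.3 Soft-Robust Frank–Wolfe Iteration

> **Algorithm 4.1**
>
> **Input:** a utility $u$, the constant $\kappa$, and an accuracy $\eta$ with $1/\eta\in\{2,3,\dots\}$.
>
> 1. Set $m=\eta^{-2}$, $k=\lceil(1+\kappa)\eta^{-6}\rceil$, and $J=2\eta^{-3}$. Let $C_0$ be any deterministic Markov policy.
> 2. For $j=0,\dots,J-1$:
>    - Solve $\mathcal M(C_j)$ by backward induction, obtaining a controller $B_j$.
>    - Let $C_{j+1}$ be the mixture of $C_j$ and $B_j$ with weight $2/(j+2)$ on $B_j$.
> 3. **Return** $C_J$ and $\hat u=\mathbb E[p(X_{C_J})]$.

## 5 Approximation Error

The planner sees the simulated teams and can use them to choose all $H$ of its actions. Those actions in turn affect how the teams move. Conditional on the agent's trajectory, the teams are therefore not independent samples, and the usual Monte Carlo bound does not apply. We control the error in two steps.

The first step bounds the total sensitivity of a controller to resampling its transitions. Let $\bar M_t=\mathbb E[M_t]$ and $\nu_t=\nu\bar M_0\cdots\bar M_{t-1}$.

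**Lemma 5.1.** *Under Assumptions 3.1 and 3.2, every controller satisfies*
$$\mathbb E\operatorname{Var}_\nu(v_0)+\sum_{t=0}^{H-1}\sum_{z}\nu_t(z)\,\mathbb E\operatorname{Var}_{\bar M_t(z,\cdot)}(v_{t+1})\le\frac{1+\kappa}4 .$$

The bound does not depend on the controller, so it does not deteriorate as the algorithm nests simulations inside simulations.

The second step evaluates each sampling error with the value function of the *true, unobserved* model. Conditional on that model, the errors form a martingale whatever the planner does.

**Theorem 5.2.** *Under Assumptions 3.1 and 3.2, every controller $C$ and every randomized history-dependent policy $\sigma$ of $\mathcal M(C)$ satisfy*
$$\big|\operatorname{val}(\sigma)-\mathbb E[p'(X_C)\,X_\sigma]\big|\le\frac d2\sqrt{\frac{1+\kappa}k}.$$

This gives the overall guarantee.

**Corollary 5.3.** *Under Assumptions 3.1 and 3.2, the output of Algorithm 4.1 satisfies*
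$$\sup_{\pi\in\Pi}\mathbb E[u(X_\pi)]-3\eta\le\hat u\le\mathbb E[u(X_{C_J})].$$
*It runs in time $n^c$ and returns at most $S^c$ nodes, with $c=((1+\kappa)/\eta)^{O(1/\eta^3)}$.*

The proofs are in Appendix D.

## 6 Limits of Tractability

Every instance in this section satisfies Assumption 3.2 with $\kappa=1$. The first result shows that the exponent in Theorem 3.4 has to depend on the accuracy. Appendix E states the Gap Exponential Time Hypothesis (Gap-ETH) and gives the proofs.

**Theorem 6.1.** *Let $\lambda=1$ and $\alpha=1/2$, and suppose that Assumption 3.1 holds. Unless $\mathrm P=\mathrm{NP}$, no algorithm estimates $\sup_\pi\rho^S(\pi)$ within $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. Under Gap-ETH, none does so in time $g(\varepsilon)\,n^{o(1/\varepsilon)}$ for any function $g$.*

The second result shows that three natural variants have no approximation scheme unless $\mathrm P=\mathrm{NP}$.

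**Theorem 6.2.** *Each of the following problems is NP-hard for some constant $\varepsilon>0$.*

*(a) Percentile criterion. Fix a rational $\alpha\in[1/3,1)$. Under Assumption 3.1 with $H=3$, distinguish whether some $\pi\in\Pi$ has $\mathbb P[X_\pi\ge\frac14]\ge\alpha$ or every $\pi\in\Pi$ has $\mathbb P[X_\pi>\frac7{32}]\le\alpha-\varepsilon$.*

*(b) Markov policies. Under Assumption 3.1 with $H=3$, $\lambda=1$, and $\alpha=1/2$, estimate within $\varepsilon$ the best value of $\rho^S$ over randomized Markov policies, or over randomized stationary policies.*

*(c) Dependent stages. Estimate $\sup_{\pi\in\Pi}\rho^S(\pi)$ within $\varepsilon$ when $\lambda=0$ and the stages split into independent groups of at most two.*

The controller of Theorem 3.4 is at least as good as every stationary policy up to $\varepsilon$. By part (b), allowing memory is what makes this guarantee tractable.

## 7 Conclusion

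Under stagewise independence and a bounded variance ratio, the soft-robust criterion has a polynomial-time approximation scheme with no rectangularity across states. Unless $\mathrm P=\mathrm{NP}$, the percentile criterion has none.

Three questions remain open. The best exponent lies between $\Omega(1/\varepsilon)$, under Gap-ETH, and $\exp(\mathrm{poly}(1/\varepsilon))$. We do not know whether Assumption 3.2 can be removed. Finally, our lower bounds use general posteriors, so they do not settle the percentile criterion for independent Dirichlet rows.

## A Auxiliary Results

**Lemma A.1.** *Let $\Psi:[0,1]^d\to[0,1]$ be multilinear, and let $W_1,\dots,W_d\in[0,1]$ have any joint distribution. Then $\operatorname{Var}[\Psi(W)]\le d\sum_l\operatorname{Var}[W_l]$.*

*Proof.* The function $\Psi$ is 1-Lipschitz in each coordinate. If $W'$ is an independent copy of $W$, then
$$2\operatorname{Var}[\Psi(W)]=\mathbb E(\Psi(W)-\Psi(W'))^2\le d\sum_l\mathbb E(W_l-W_l')^2=2d\sum_l\operatorname{Var}[W_l].\qquad\square$$

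The next lemma is needed only for Corollary 3.6. It uses the standard pruning of Pareto sets (Papadimitriou and Yannakakis, 2000).

**Lemma A.2.** *Consider $K$ MDPs of total size $n'$ with the same states, actions, horizon, and initial distribution, and with terminal rewards in $[0,1]$. Any convex combination of their values can be maximized within $\eta$ over history-dependent policies in time $(n'/\eta)^{O(K)}$. The output is a controller.*

*Proof.* The objective is linear, so deterministic policies suffice. Let $S'$ be the number of states. Working backward in time, keep for each $(t,s)$ a list of plans with their exact value vectors in $[0,1]^K$. A plan is an action together with one kept plan for each successor.

For each action, add the contributions of the successors one at a time. After each addition, retain one partial sum in each cell of a grid of mesh $\eta/(HS')$. Each pruning costs at most one mesh width per coordinate, and errors inherited from successors are averaged. By induction, every deterministic policy from $(t,s)$ is matched within $(H-t)\eta/H$ in every coordinate. Choose the best kept plan at each initial state. The kept plans are the controller's nodes. $\square$

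## B Proofs: Section 3

*Proof of Proposition 3.3.* Let $\bar p=\mathbb E\hat p$. The law of total variance gives
$$\operatorname{Var}_{\bar p}(v)=\mathbb E\operatorname{Var}_{\hat p}(v)+\operatorname{Var}[\hat p^\top v].\tag{B.1}$$
For a Dirichlet row, the last term equals $\operatorname{Var}_{\bar p}(v)/(a_0+1)$. This proves the first claim.

For the second claim, write $\hat p=cq+(1-c)q'$ and $D=(q'-q)^\top v$. Then $\operatorname{Var}_{\hat p}(v)\ge c(1-c)D^2$, while $\operatorname{Var}[\hat p^\top v]\le(1-c)^2\,\mathbb ED^2$. $\square$

*Proof of Theorem 3.4.* Run Algorithm 4.1 on $u_b$ for each $b\in\{0,\eta,\dots,1\}$. Keep the run with the largest $\hat u$, and set $\hat\rho=\hat u/(1-\alpha)$. Equation (4.1) and Corollary 5.3 give $\hat\rho\le\rho^S(\hat\pi)$. Since $u_b(x)$ is 1-Lipschitz in $b$, they also give
$$\hat u\ge(1-\alpha)\sup_\pi\rho^S(\pi)-4\eta .$$
The choice of $\eta$ ensures that $4\eta\le(1-\alpha)\varepsilon$. $\square$

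*Proof of Corollary 3.5.* Let $1/\eta=\lceil5/\varepsilon\rceil$ and $\mathcal B=\{\eta,2\eta,\dots,1\}$. Let $\mathcal Q$ be a finite rational $\eta$-net, in $\ell_1$, of the distributions on $\mathcal B$. For each $q\in\mathcal Q$, run Algorithm 4.1 on the utility $\sum_bq_b\min(x,b)$ to obtain $C_q$.

Fix $\pi$ and put
$$A(q,b)=\mathbb E\min(X_{C_q},b)-\mathbb E\min(X_\pi,b)\in[-1,1].$$
For any distribution $q'$ on $\mathcal B$, its nearest net point $q$ satisfies $\sum_bq'_bA(q,b)\ge-4\eta$. By the minimax theorem, some distribution $\mu$ on $\mathcal Q$ satisfies $\sum_q\mu_qA(q,b)\ge-4\eta$ for all $b\in\mathcal B$.

Let $C$ be the mixture with weights $\mu$. By Jensen's inequality, $\mathbb E\min(X_C,b)\ge\mathbb E\min(X_\pi,b)-4\eta$ on $\mathcal B\cup\{0\}$. Rounding $b$ down extends this to $[0,1]$ with error $5\eta$. The claim follows from (2.1). $\square$

*Proof of Corollary 3.6.* Write the posterior as $\sum_\theta\mu_\theta f^\theta$. Only the linear subproblem changes. Carry $k$ teams for each $\theta$, and update them by (4.2) computed under $f^\theta$.

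Under $f^\theta$, the resulting process is an MDP. Give it the terminal reward $r(s)$ times the average score of the teams of $\theta$, and call its value $\operatorname{val}^\theta$. Theorem 5.2 applies under each $f^\theta$, with the other teams regarded as internal randomness of the policy. Hence $\sum_\theta\mu_\theta\operatorname{val}^\theta(\sigma)$ is within $\eta/2$ of $\mathbb E[p'(X_C)X_\sigma]$ for every $\sigma$.

Lemma A.2 maximizes this sum within $\eta$, so the linear subproblem is solved within $2\eta$. The proof of Corollary 5.3 then gives error $4\eta$ in place of $3\eta$, with $\hat u$ computed separately under each component. Each of the $J$ iterations increases the size polynomially. Take $1/\eta=\lceil5/((1-\alpha)\varepsilon)\rceil$ and finish as in Theorem 3.4. $\square$

## C Proofs: Section 4

*Proof of Lemma 4.1.* Jensen's inequality gives $p\le u$. The lower bound holds because $u$ is 1-Lipschitz and $\mathrm{Bin}(m,x)/m$ has standard deviation at most $1/(2\sqrt m)$.

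The numbers $\psi_i=m(u(\frac{i+1}m)-u(\frac im))$ lie in $[0,1]$ and are nonincreasing. Differentiating gives
$$p'(x)=\mathbb E\,\psi_{\mathrm{Bin}(m-1,x)},\qquad p''(x)=(m-1)\,\mathbb E[\psi_{I+1}-\psi_I],\quad I\sim\mathrm{Bin}(m-2,x).$$
The first expression equals $\Psi(x,\dots,x)$, and the second lies in $[-m,0]$. $\square$

*Proof of Lemma 4.2.* Given $\hat P$, the members of a team move independently. The expectation of a multilinear function of independent variables is that function of their expectations. This gives the formula for $V_t$. Applying the same fact to the initial nodes gives $\nu^{\otimes d}V_0=\Psi(X_C,\dots,X_C)=p'(X_C)$. $\square$

## D Proofs: Section 5

*Proof of Lemma 5.1.* Fix $t$, a node $z$, and a deterministic function $v$ on the nodes. Let $\hat p=\hat P_t(s(z),a_t(z),\cdot)$ and
$$g(s')=\sum_{z':\,s(z')=s'}U_t(z,z')v(z').$$
Then $M_t(z,\cdot)v=\hat p^\top g$. Also $\operatorname{Var}_{\hat p}(g)\le\operatorname{Var}_{M_t(z,\cdot)}(v)$, because $g$ is a conditional expectation of $v$. The law of total variance and Assumption 3.2 give
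$$\operatorname{Var}_{\bar M_t(z,\cdot)}(v)=\mathbb E\operatorname{Var}_{M_t(z,\cdot)}(v)+\operatorname{Var}[\hat p^\top g]\le(1+\kappa)\,\mathbb E\operatorname{Var}_{M_t(z,\cdot)}(v).\tag{D.1}$$
The function $v_{t+1}$ is independent of $\hat P_t$, so we may apply (D.1) to it conditionally.

Let $Z_0,\dots,Z_H$ be the nodes visited by the controller in $\hat P$. The node $Z_t$ has law $\nu_t$ and is independent of $(\hat P_t,\dots,\hat P_{H-1})$. The left side of the lemma is therefore at most $1+\kappa$ times
$$\mathbb E\big(v_0(Z_0)-X_C\big)^2+\sum_{t=0}^{H-1}\mathbb E\big(v_{t+1}(Z_{t+1})-v_t(Z_t)\big)^2 .$$
Given $\hat P$, the sequence $X_C,v_0(Z_0),\dots,v_H(Z_H)$ is a martingale. The display thus equals $\mathbb E\operatorname{Var}[r(Z_H)\mid\hat P]$, which is at most $1/4$. $\square$

*Proof of Theorem 5.2.* Draw $\hat P$ and execute $\sigma$ in it. Let $Y_t^i$ be the state of team $i$ at time $t$. Let $\mathcal R_t$ record all states and teams up to time $t$ and all actions before time $t$. Write $T_t=T_t^{S_t,A_t,S_{t+1}}$ and $\bar T_t=\mathbb E[M_t^{\otimes d}]$.

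*Step 1: The law of the record.* By Assumption 3.1, $(\mathcal R_t,A_t)$ is independent of $(\hat P_t,\dots,\hat P_{H-1})$. Conditional on $\mathcal R_t$, $A_t$, and $(\hat P_{t+1},\dots,\hat P_{H-1})$, the state $S_{t+1}$ therefore has law $\bar P_t(S_t,A_t,\cdot)$. So the record is distributed as in $\mathcal M(C)$. Averaging (4.2) over $s'$ gives
$$\mathbb E\big[T_t\mid\mathcal R_t,A_t,\hat P_{t+1},\dots,\hat P_{H-1}\big]=\bar T_t.\tag{D.2}$$
The right side does not depend on the action. Hence every member of every team has law $\nu_t$ at time $t$, whatever $\sigma$ is.

*Step 2: The law of the model given the record.* Given $\hat P$, the probability of a full record is $\prod_t\hat P_t(S_t,A_t,S_{t+1})$ times a factor that does not involve $\hat P$. The kernels therefore remain independent conditional on $\mathcal R_H$, and $\mathbb E[M_t^{\otimes d}\mid\mathcal R_H]=T_t$. Consequently,
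$$\mathbb E[V_t\mid\mathcal R_H]=T_t\cdots T_{H-1}\phi.\tag{D.3}$$

*Step 3: An exact expression for the error.* Let $\mu_t$ be the empirical distribution of $Y_t^1,\dots,Y_t^k$, as a row vector. Define
$$e_0=\mu_0-\nu^{\otimes d},\qquad e_{t+1}=\mu_{t+1}-\mu_tT_t,\qquad D_t=e_tV_t .$$
Each $e_t$ is determined by $\mathcal R_H$. By (D.3), telescoping, and Lemma 4.2,
$$\mathbb E\Big[\sum_{t=0}^HD_t\,\Big|\,\mathcal R_H\Big]=\mu_H\phi-\nu^{\otimes d}T_0\cdots T_{H-1}\phi=\mu_H\phi-\mathbb E[p'(X_C)\mid\mathcal R_H].$$
Multiply by $r(S_H)$ and take expectations. Since $\mathbb E[r(S_H)\mid\hat P]=X_\sigma$, we obtain
$$\operatorname{val}(\sigma)-\mathbb E[p'(X_C)X_\sigma]=\mathbb E\Big[r(S_H)\sum_{t=0}^HD_t\Big].\tag{D.4}$$

*Step 4: The second moment.* Condition on the whole model $\hat P$ and on $(\mathcal R_t,A_t,S_{t+1})$. This fixes $D_0,\dots,D_t$ and $V_{t+1}$. The states $Y_{t+1}^i$ are then independent with laws $T_t(Y_t^i,\cdot)$. So $D_{t+1}$ has conditional mean zero, and the $D_t$ are orthogonal. Moreover,
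$$\mathbb ED_{t+1}^2=\frac1{k^2}\sum_{i=1}^k\mathbb E\operatorname{Var}_{T_t(Y_t^i,\cdot)}(V_{t+1})\le\frac1{k^2}\sum_{i=1}^k\mathbb E\operatorname{Var}_{\bar T_t(Y_t^i,\cdot)}(V_{t+1}).$$
The inequality uses (D.2) and the concavity of $q\mapsto\operatorname{Var}_q(V)$. It is valid because the conditioning in (D.2) fixes both $Y_t^i$ and $V_{t+1}$.

The $l$-th marginal of $\bar T_t(y,\cdot)$ is $\bar M_t(y_l,\cdot)$. Lemmas 4.2 and A.1 therefore give
$$\operatorname{Var}_{\bar T_t(y,\cdot)}(V_{t+1})\le d\sum_{l=1}^d\operatorname{Var}_{\bar M_t(y_l,\cdot)}(v_{t+1}).$$
By Step 1, each member of $Y_t^i$ has law $\nu_t$ and is independent of $v_{t+1}$. Hence
$$\mathbb ED_{t+1}^2\le\frac{d^2}k\sum_z\nu_t(z)\,\mathbb E\operatorname{Var}_{\bar M_t(z,\cdot)}(v_{t+1}).$$
The initial teams are independent of each other and of $\hat P$, so likewise $\mathbb ED_0^2\le\frac{d^2}k\mathbb E\operatorname{Var}_\nu(v_0)$.

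Orthogonality and Lemma 5.1 now give $\mathbb E(\sum_tD_t)^2\le d^2(1+\kappa)/(4k)$. Applying the Cauchy–Schwarz inequality to (D.4) completes the proof. $\square$

*Proof of Corollary 5.3.* With the chosen parameters, the bound of Theorem 5.2 is at most $\eta/2$. Fix $\pi\in\Pi$ and write $X_j=X_{C_j}$. The policy $\pi$ is also a policy of $\mathcal M(C_j)$, one that ignores the teams. Since $B_j$ is optimal in that MDP,
$$\mathbb E[p'(X_j)X_{B_j}]\ge\mathbb E[p'(X_j)X_\pi]-\eta.$$

Let $\Delta_j=\mathbb Ep(X_\pi)-\mathbb Ep(X_j)$ and $\tau=2/(j+2)$. Using $-m\le p''\le0$,
$$\mathbb Ep(X_{j+1})-\mathbb Ep(X_j)\ge\tau\,\mathbb E[p'(X_j)(X_{B_j}-X_j)]-\frac{m\tau^2}2\ge\tau(\Delta_j-\eta)-\frac{m\tau^2}2 .$$
Thus $\Delta_{j+1}-\eta\le(1-\tau)(\Delta_j-\eta)+m\tau^2/2$. Induction gives $\Delta_j\le\eta+2m/(j+2)$ for $j\ge1$, so $\Delta_J\le2\eta$. Both inequalities of the corollary follow from $u-\eta/2\le p\le u$.

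It remains to bound the cost. The numbers of nodes satisfy $z_0=S$ and
$$z_{j+1}=z_j+Sz_j^{dk}\le z_j^{dk+2},$$
so $z_J\le S^{(dk+2)^J}$. Each entry of (4.2) is a moment of order $m$, times $d$ entries of $U_t$, divided by a first moment. Bit lengths therefore grow per iteration by a factor $O(dk)$ and an additive term $kn^{O(m)}$. Backward induction takes time polynomial in the description of $\mathcal M(C_j)$.

Finally, as in Lemma 4.2, $p(X_J)$ is the expected score of $m$ copies of $C_J$, scored by the multilinear function that equals $u(i/m)$ at vertices with $i$ ones. By Assumption 3.1, its mean $\hat u$ is obtained by multiplying the matrices $\mathbb E[M_t^{\otimes m}]$. $\square$

## E Proofs: Section 6

All reductions start from *Gap-3SAT*. The input has $N$ clauses, each on three distinct variables, and each variable occurs in a bounded number of clauses. The task is to distinguish satisfiable formulas from those in which no assignment satisfies more than $(1-\delta)N$ clauses. For some constant $\delta>0$ this is NP-hard (Feige, 1998). Gap-ETH states that, for suitable constants, it requires time $2^{\Omega(N)}$ (Dinur, 2016; Manurangsi and Raghavendra, 2017). The usual statement assumes linearly many clauses, and the standard linear-size reductions bring it to this form.

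Several models below contain independent fair signs. A *reading* of a sign returns it with probability $3/4$ and its negative otherwise. Consider a row that reads any number of distinct signs. Reading multiplies each nonconstant Fourier coefficient by at most $1/2$, so $\operatorname{Var}[\hat p^\top v]\le\frac14\operatorname{Var}_{\bar p}(v)$. By (B.1), the row satisfies Assumption 3.2 with $\kappa=1/3$. Proposition 3.3 covers all other uncertain rows below. The *goal* and the *sink* are absorbing states with rewards one and zero.

*Proof of Theorem 6.1.* Split the clauses into $G\le N$ groups of at most $L=\lceil N/G\rceil$ clauses. Let $D=C\lceil\sqrt L\rceil$, where $C$ is an integer constant chosen below.

*The instance.* Each variable $x$ has its own stage. That stage holds a sign $\xi_{c,x,b}$ for each clause $c$ containing $x$ and each $b\in\{0,1\}$. Call the collection of these signs $\xi$. The last stage holds one more sign $\xi_0$ and an independent uniform variable $U\in[0,1]$. Define
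$$\chi_c(\xi)=\sum_{a\in\{0,1\}^3\text{ satisfying }c}\ \prod_{x\in c}\xi_{c,x,a_x}.$$
The variables $\chi_c$ are independent, symmetric, and bounded by $7$ in absolute value. The first transition is known and selects a track.

- With probability $1/2$, the process waits and then reaches the goal with probability $U$, and the sink otherwise. This is a $\mathrm{Dirichlet}(1,1)$ row.
- With probability $1/(8G)$ for each group $i$, the process reads all signs of that group's clauses and stores the readings in its state. Let $Z_i$ be the sum of $\chi_c/D$ over the group, evaluated on the readings. Let $h_i$ be $Z_i$ clipped to $[-1,1]$. After a reading $\tilde\xi_0$ of $\xi_0$, the reward is $(1-h_i\tilde\xi_0)/2$.
- With probability $\beta\le1/8$, the agent has control. At the stage of $x$, it chooses $b_x$ and reads $\xi_{c,x,b_x}$ for all $c\ni x$. The next state displays these readings, and later states forget them. At the end the agent chooses a sign $e$, then reads $\xi_0$ and receives $(1+e\tilde\xi_0)/2$.
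- The remaining probability goes to the sink.

The instance satisfies Assumption 3.1 and has size $2^{O(L)}\mathrm{poly}(N)$.

*The objective.* Put $h=\frac1G\sum_i\mathbb E[h_i\mid\xi]$ and $\bar e=\mathbb E[e\mid\xi]$. Then $X_\pi=U/2+Y$, where
$$Y=\tfrac1{16}+\tfrac\beta2+\tfrac{\xi_0}4\big(\beta\bar e-\tfrac h8\big)\in[0,\tfrac14]$$
is independent of $U$. For $b\in[\frac14,\frac12]$, the objective in (2.1) equals $b-2\mathbb E(b-Y)^2$. It is stationary at $b=\mathbb EY+\frac14$, which is the global maximizer by concavity. Therefore
$$\rho^S(\pi)=\mathbb EY+\tfrac18-2\operatorname{Var}[Y]=c_0+\tfrac\beta{32}\big(\mathbb E[\bar eh]-4\beta\,\mathbb E[\bar e^2]\big).\tag{E.1}$$
The constant $c_0=\frac3{16}+\frac\beta2-\frac1{512}\mathbb Eh^2$ does not depend on $\pi$. It is computable in time $2^{O(L)}\mathrm{poly}(N)$, because the groups are independent.

*The gap without clipping.* Without clipping, $h$ would be $h^\circ=\frac1{8GD}\sum_c\chi_c$. Given the agent's history, $\chi_c$ has mean zero unless $(b_x)$ satisfies $c$. If it does, the mean is one eighth of the product of the three readings for $c$. Let $W$ be the sum of these products over the satisfied clauses. Then
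$$\mathbb E[\bar eh^\circ]=\frac{\mathbb E[eW]}{64GD}.$$

Whether $c$ is satisfied is decided before its last reading, and that reading is a fresh fair sign. So $W$ is a sum of fresh fair signs, one per satisfied clause.

Let $w_j$ be the expected absolute value of a sum of $j$ independent fair signs. For a satisfiable formula, a satisfying assignment with $e=\operatorname{sign}W$ attains $\mathbb E[eW]=w_N$. In the other case, append independent signs to $W$ until it has $N'=\lfloor(1-\delta)N\rfloor$ terms. Jensen's inequality then gives $\mathbb E[eW]\le w_{N'}$ for every policy.

Since $w_j\sim\sqrt{2j/\pi}$, we have $w_N-w_{N'}\ge\delta'\sqrt N$ for a constant $\delta'\in(0,1)$ and all large $N$. Since $D\le3C\sqrt{N/G}$, the two bounds on $\mathbb E[\bar eh^\circ]$ differ by at least
$$\Gamma=\frac{\delta'}{192\,C\sqrt G}.$$

*The effect of clipping.* We have $|Z_i-h_i|\le Z_i^2$ and $\mathbb EZ_i^4\le3\cdot7^4/C^4$. The differences $Z_i-h_i$ are independent and have mean zero by symmetry. Thus $\|h-h^\circ\|_2\le85/(C^2\sqrt G)$. Choose the constant $C$ so that this is at most $\Gamma/8$, and choose a rational $\beta\in[\Gamma/32,\Gamma/16]$. By (E.1), the optimal values in the two cases are separated by computable thresholds that differ by at least
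$$\tfrac\beta{32}\big(\Gamma-\tfrac\Gamma4-\tfrac\Gamma4\big)=\Omega(1/G).$$

With $G=N$, the instance has polynomial size and the gap is $\Omega(1/N)$. This proves the first claim. For the second, fix a large constant $G$ and take $\varepsilon=\Theta(1/G)$. An algorithm with running time $g(\varepsilon)n^{o(1/\varepsilon)}$ would solve Gap-3SAT in time $2^{c_GN}\mathrm{poly}(N)$, where $c_G\to0$ as $G\to\infty$. This contradicts Gap-ETH. $\square$

*Proof of Theorem 6.2(a).* First let $\alpha=1/3$. The stage-0 kernel is indexed by a uniformly random pair $(c,x)$, where $x$ is a variable of clause $c$. It moves to states $c$ and $x$ with probability $1/4$ each, and otherwise to the sink. At $c$ the agent chooses a literal of $c$. At $x$ it chooses $x$ or $\neg x$. It then moves to the state of the chosen literal $\ell$. From there it reaches the goal with probability $\zeta_\ell/2$ and the sink otherwise, where the $\zeta_\ell\in\{0,1\}$ are independent fair bits.

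A policy amounts to distributions $\pi_c$ and $\pi_x$ over literals. Its return is $\frac14\sum_\ell q_\ell\zeta_\ell$, where $q=(\pi_c+\pi_x)/2$.

If the formula is satisfiable, fix a satisfying assignment and choose a true literal in every state. For a third of the pairs, $q$ is a point mass. For the rest, it is uniform on two literals. Hence $\mathbb P[X_\pi\ge\frac14]=\frac13\cdot\frac12+\frac23\cdot\frac14=\frac13$.

In the other case, fix any policy and call a pair *tight* if some $q_\ell>3/4$. Then $\pi_c(\ell)>1/2$ and $\pi_x(\ell)>1/2$. So each clause lies in at most one tight pair, and such a clause is satisfied by the majority assignment of $(\pi_x)$. At most a fraction $(1-\delta)/3$ of the pairs are therefore tight.

For a tight pair, $X_\pi>7/32$ requires $\zeta_\ell=1$, which has probability $1/2$. For any other pair, the literals split into two sets of $q$-mass at least $1/4$ each. By symmetry, each set has mass at least $1/8$ on zero bits with probability at least $1/2$, independently of the other. So $X_\pi>7/32$ has probability at most $1/4$. In total,
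$$\mathbb P[X_\pi>\tfrac7{32}]\le\tfrac14+\tfrac14\cdot\tfrac{1-\delta}3=\tfrac13-\tfrac\delta{12}.$$

For $\alpha>1/3$, give posterior weight $(3\alpha-1)/2$ to an additional stage-0 kernel that moves to the goal and the sink with probability $1/2$ each. The two probabilities become $\alpha$ and at most $\alpha-(1-\alpha)\delta/8$. $\square$

*Proof of Theorem 6.2(b).* The stage-0 kernel is indexed by a uniformly random clause $c$. It moves to state $c$ or to the sink with probability $1/2$ each. At $c$ the agent chooses a literal $\ell$, with variable $x(\ell)$ and sign $b_\ell\in\{\pm1\}$. It then moves to state $x(\ell)$ or state $\ell$ with probability $1/2$ each.

The last stage holds an independent fair sign $\xi_x$ for each variable. At $x$, action $b\in\{\pm1\}$ reaches the goal with probability $(1+b\xi_x)/4$. At $\ell$, the goal is reached with probability $(1-b_\ell\xi_{x(\ell)})/4$. The remaining probability goes to the sink. Each decision state occurs at only one time, so Markov and stationary policies coincide.

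Let $m_x$ be the mean action of a Markov policy at $x$. Then
$$X_\pi=\frac18+\frac1{16}\sum_{\ell\in c}\pi_c(\ell)\,(m_{x(\ell)}-b_\ell)\,\xi_{x(\ell)}.$$
This variable is symmetric about $1/8$, so $\rho^S(\pi)=\frac18-\mathbb E|X_\pi-\frac18|$. A satisfying assignment attains $1/8$.

In the other case, the assignment $\operatorname{sign}(m_x)$ violates at least $\delta N$ clauses. In each of them, $|m_{x(\ell)}-b_\ell|\ge1$ for all three literals, and some $\pi_c(\ell)\ge1/3$. Since $\mathbb E|\sum_ia_i\xi_i|\ge\max_i|a_i|$, we get $\rho^S(\pi)\le\frac18-\frac\delta{48}$. $\square$

*Proof of Theorem 6.2(c).* Each literal has an independent fair sign. In a first pass, with one stage per variable, the agent chooses one literal of that variable and sees a reading of its sign. A known transition then selects a uniformly random clause. The agent picks a literal of this clause and makes a guess. In a second pass, again with one stage per variable, the sign of that literal is read. The reward is one if this reading equals the guess, and zero otherwise. Only the two stages of the same variable are dependent.

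The best guess succeeds with probability $5/8$ if the literal was read in the first pass, whatever that reading was. Otherwise it succeeds with probability $1/2$. The optimal mean is therefore $\frac12+\frac18\varphi$, where $\varphi$ is the largest fraction of clauses that an assignment satisfies. The two cases differ by at least $\delta/8$. $\square$

## F Related Work

**Risk measures over the model.** The closest work is that of Lobo et al. (2020), who formulate the static soft-robust problem and show that it is NP-hard. They bound the error of a rectangular surrogate by quantities that depend on how much the models differ. For Dirichlet posteriors, Delage and Mannor (2010) approximate the percentile criterion with an error that decays as the inverse square root of the smallest count. Lobo et al. (2023) bound the loss of a value-at-risk Bellman operator by the spread of its one-step quantiles. None of these errors can be made arbitrarily small on a fixed dataset. Benyamine et al. (2026) study when a risk measure over the model is compatible with dynamic programming. Theorem 3.4 needs no Bellman equation for the criterion.

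**Static non-rectangular models.** Steimle et al. (2021) prove hardness for the mean over a finite set of models. Theorem 6.2(c) adds that dependence within pairs of stages already gives a constant gap. Li and Zhou (2026) characterize static robust values through Bayes-adaptive MDPs. Suilen and Pérez (2026) classify the exact complexity of discounted robust MDPs and show that the non-rectangular problem is undecidable. Neither work gives a polynomial-time scheme for non-rectangular uncertainty.

**Other CVaR objectives.** The CVaR of the realized return is a different objective (Bäuerle and Ott, 2011; Rigter et al., 2021). Its argument is observed along a single trajectory, whereas $X_\pi$ averages over all trajectories of an unobserved model. Nested Bayesian risk measures (Lin et al., 2022) apply the risk measure at every step and are also different.

**Origins of the techniques.** Frank–Wolfe over mixtures of policies follows Hazan et al. (2019), and its analysis with inexact steps is standard (Jaggi, 2013). Evaluating a Bernstein polynomial through independent trials is the idea behind Bernoulli factories (Keane and O'Brien, 1994). Planning over particle sets was analyzed by Lim et al. (2023) and Bouchard and Tan (2025), and nested particle filters appear in Doshi and Gmytrasiewicz (2009). Bayraktar and Kara (2026) study a related information structure, in which many agents privately observe a common hidden state. Their bounds grow exponentially with the policy's memory length. Summing conditional variances along a trajectory is familiar from Azar et al. (2013). Our additions are the horizon-independent bound of Theorem 5.2, which holds uniformly over adaptive planners, and its use to optimize a risk measure over the posterior.
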